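\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\begin{document}

\title{Power-Law Information Freshness in Communication and Computation Assisted Vehicular Networks on Poisson Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Age of Information (AoI) in vehicular networks (VNETs) is often evaluated by turning a spatially averaged coverage probability into the service rate of a queue. However, it is not clear that a moving vehicle experiences this average closely enough for the resulting age to be correct. In this paper, we settle the question for a stable first-come-first-served transmission-computation tandem that moves at constant speed through a Poisson line Cox network. The link length is fixed, interferers are independently active, and the motion of the other vehicles has a Brownian component. Let $\mu_j$ be the mean transmission rate when $j$ extra roads are laid on top of the tagged road. If the update rate satisfies $\mu_k<\lambda<\mu_{k-1}$, the probability that the age exceeds $x$ is asymptotic to an explicit constant times $x^{-k}$. The cause is $k$ nearly parallel roads. At every speed, the average AoI is finite if and only if $\lambda\le\mu_1$, which is strictly stronger than stability. Computation affects only the constant in the power law, and stops affecting it at a matching rate below $\mu_0$. Over all sampling and queueing policies on the same link, the best tail is $\exp(-(1+o(1))\ln^2x/\chi_K)$, with $\chi_K$ in closed form. For interferers with coupled queues, we obtain two-sided power-law bounds at noncritical loads that are stable under saturated interference.
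\end{abstract}

\section{Introduction}

Sensing data sent by a vehicle to road side units (RSUs) become useful only after they have been transmitted and processed. Their freshness is measured by the Age of Information (AoI), the time since the generation of the newest processed update \cite{kaul}. Safety applications depend on the tail of this age as well as on its average. Both are shaped by interference, and the interferers in vehicular networks (VNETs) are confined to roads.

The Poisson line Cox process is the standard model of this geometry \cite{choi,chetlur}. Jiang \emph{et al.} \cite{jiang} approximated its coverage probability and used it to set the first service rate of an M/M/1 tandem. From this they obtained an approximate average AoI and a tradeoff between communication and computation. The method treats the interferers as if they were redrawn for every transmission. In static planar networks this fails: the mean local delay can be infinite \cite{bb}, and a queue can be unstable with positive probability \cite{ramesan}. Mobility is the natural remedy. Ramesan and Baccelli \cite{ramesan} showed that independent motion of planar Poisson interferers restores a generic stability condition, and that faster motion reduces the workload.

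These results leave open what mobility achieves on roads. Driving renews the nearby interferers, but it does not remove a road that is almost parallel to one's own. Such a road stays close over a distance $D$ with probability of order $1/D$. We show that these roads determine the tail of the AoI. For the model of Section II, the main contributions are as follows:
\begin{itemize}
\item At all stable loads outside a discrete set, we find the exact tail of the first-come-first-served (FCFS) age. It is a power law, and its exponent is the least number of parallel roads that overload the link.
\item We determine when the M/M/1 reduction is valid. At every stable load it gives the limiting age distribution as the speed grows. It gives the limiting average exactly when the link can carry the load beside one extra road. Otherwise the average is infinite at every speed.
\item We show that communication sets the exponent of the power law, while computation changes only its constant, and only below an explicit matching rate.
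\item We find the best tail over all sampling and queueing policies, on the logarithmic scale. It is of log-normal type, so no policy has an exponential tail.
\end{itemize}

Two earlier ideas are used. Slow decay of correlations in models built from Poisson lines is well known \cite{tw}. The principle that a queue overflows through a minimal set of simultaneous long events is due to work on heavy-tailed fluid queues, notably \cite{zbm,bz}. In those papers the session lengths are assumed to be heavy-tailed, and the sessions add linearly to the input. Here no heavy-tailed duration is assumed, and roads act through a nonlinear function of the interference, so a separate averaging argument is needed.

\section{SYSTEM MODEL}
\subsection{Mobile Vehicular Networks Spatial Model}

We add motion to the uplink model of \cite{jiang}. The roads $x_1\cos\theta+x_2\sin\theta=\rho$ form a Poisson line process $\Psi$ with intensity $\Lambda=\lambda_l\,d\rho\,d\theta$ on $\R\times(0,\pi)$. The tagged road $\ell_0$ is the horizontal axis. Each road, including $\ell_0$, carries independent homogeneous Poisson processes of interfering RSUs and vehicles, with powers $P_r$ and $P_v$. Each node is switched on and off by its own independent stationary process, with one law for each node type. The linear intensities of active RSUs and vehicles are $\lambda_{pr}$ and $\lambda_{pv}$, and $\lambda_{pr}+\lambda_{pv}>0$.

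The tagged vehicle drives at speed $v>0$. As in \cite{jiang}, its link has a fixed length $r$, which we regard as ideal handover. We measure time backwards from the instant of observation, so that $t$ time units ago the receiver was at $(s,0)$ with $s=vt$. Interfering RSUs do not move. Each interfering vehicle is displaced along its road by an independent copy of
\begin{equation}
Vs+\sigma B(s),\qquad s\in\R .
\end{equation}
Here the drift $V$ has an arbitrary law, $B$ is an independent two-sided Brownian motion, and $\sigma>0$ may be arbitrarily small. Thus $v$ sets the pace of all motion, and the Brownian term prevents permanent platoons. At every instant the active nodes form the same Cox process.

The path loss exponent is $\alpha>2$. Interfering links have unit-mean Rayleigh power gains $g_X$. The tagged link has a unit-mean Rician power gain with factor $K\ge0$ and complementary distribution function $\bar F$. Its density
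$(1+K)e^{-K-(1+K)y}I_0(2\sqrt{K(1+K)y})$ is bounded, continuous and positive. Since $1\le I_0(y)\le e^y$, for each $0<u<1+K$,
\begin{equation}
e^{-K}e^{-(1+K)y}\le\bar F(y)\le C_ue^{-uy}.\label{eq:fade}
\end{equation}
Fading is drawn afresh for each attempt, and an attempt succeeds if the signal-to-interference ratio is at least $T$. Given the nodes, the success probability at $s$ is
\begin{equation}
p(s)=\E_g\bar F(Y(s)),\quad Y(s)=\!\!\sum_{X\text{ active}}\!\!\kappa_Xg_Xd_X(s)^{-\alpha}.
\end{equation}
Here $d_X(s)$ is the distance from node $X$ to the receiver. The weight $\kappa_X$ is $\kappa_v=Tr^\alpha$ for a vehicle and $\kappa_r=Tr^\alpha P_r/P_v$ for an RSU. The process $p$ is stationary.

\subsection{Transmission and Computation Temporal Model}

Three Poisson clocks, independent of each other and of the network, drive the tagged link. Packets are generated at rate $\lambda$. Attempts occur at rate $\nu=b_w\log_2(1+T)/L$, where $b_w$ is the bandwidth and $L$ is the packet size. A successful attempt moves the first waiting packet, if any, to a computation queue with service rate $\mu_c$. This queue is dedicated to the tagged vehicle and keeps its contents across handovers. Both queues are FCFS with infinite buffers.

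Let $N_a(t)$, $N_s(t)$ and $N_c(t)$ count the generation, success and computation epochs in the last $t$ time units, whether or not they are used. Given the nodes, $N_s$ is Poisson with rate $\nu p(vt)$. For $0\le t\le w$, put
\begin{equation}
\Gamma(t,w)=N_c(t)+N_s(w)-N_s(t)-N_a(w).
\end{equation}
Applying the construction of Loynes \cite{loynes} to each stage gives the stationary number of packets in the tandem as $\sup_{t\le w}(-\Gamma(t,w))$. These packets are the most recent ones. The age $\Delta$ exceeds $x$ exactly when they include all $N_a(x)$ packets of the last $x$ time units, so
\begin{equation}
\{\Delta>x\}=\{\exists\,t\le w:\ \Gamma(t,w)+N_a(x)\le0\}.\label{eq:age}
\end{equation}
The average AoI is $\E\Delta$.

\section{PERFORMANCE ANALYSIS}

We first compute the transmission rate beside parallel roads. We then state the results on the tail, the average, the resource tradeoff and general policies. The letters $c,C$ denote positive constants that may change from line to line.

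\subsection{Transmission Rate Beside Parallel Roads}

Let $Y_z$ be the contribution to $Y$ of one road at distance $|z|$. Then $\E e^{-uY_z}=e^{-\varphi_u(z)}$, where
\begin{equation}
\varphi_u(z)=\sum_{i\in\{r,v\}}\lambda_{pi}\int_\R\frac{u\kappa_i\,dy}{u\kappa_i+(z^2+y^2)^{\alpha/2}} .
\end{equation}
We have $\varphi_u(z)\le C\psi(z)$ for the integrable function $\psi(z)=(1+|z|)^{1-\alpha}$. Also $\varphi_u(z)\le\varphi_u(0)=u^{1/\alpha}\chi$, with
\begin{equation}
\chi=\frac{2\pi T^{1/\alpha}r}{\alpha\sin(\pi/\alpha)}\Big(\lambda_{pr}\Big(\frac{P_r}{P_v}\Big)^{1/\alpha}+\lambda_{pv}\Big).\label{eq:chi}
\end{equation}
For $z\in\R^j$, define with independent summands
\begin{equation}
\mu(z)=\nu\,\E\bar F\big(Y(0)+Y_{z_1}+\dots+Y_{z_j}\big),
\end{equation}
and let $\mu_j$ be its value at the origin of $\R^j$. In particular, $\mu_0$ is $\nu$ times the coverage probability. This is the transmission rate used in \cite{jiang}.

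Building $Y_z$ from the same nodes and gains for all $z$ shows that $\mu$ is continuous and strictly increasing in each $|z_i|$. By \eqref{eq:fade}, $\mu_j$ decreases strictly to zero. Since $\bar F(y)-\bar F(y+y')\le C(1-e^{-y'})$, one more road at distance $|z'|$ satisfies
\begin{equation}
0<\mu(z)-\mu(z,z')\le C\psi(z').\label{eq:add}
\end{equation}
For Rayleigh fading ($K=0$), $\mu_j=\mu_0e^{-j\chi}$ and
\begin{equation}
\mu_0=\nu\exp\Big(-\chi-2\pi\lambda_l\int_0^\infty(1-e^{-\varphi_1(z)})\,dz\Big).\label{eq:mu0}
\end{equation}

\subsection{Tail of the Age of Information}

For $a,b\in\R^k$, define
\begin{equation}
q(a,b)=\sup_{0\le t\le w}\Big\{\lambda w-\mu_ct-\int_t^w\mu(a+by)\,dy\Big\}.\label{eq:q}
\end{equation}
This is the backlog of a fluid tandem that travels beside $k$ roads with offsets $a_i$ and scaled slopes $b_i$. Let $\cV$ be the Lebesgue measure of $\{(a,b)\in\R^{2k}:q(a,b)>\lambda\}$.

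\begin{theorem}\label{th:tail}
Suppose that $\lambda<\mu_c$ and $\mu_k<\lambda<\mu_{k-1}$ for some $k\ge1$. Then $0<\cV<\infty$, and for every $v>0$,
\begin{equation}
\Pp(\Delta>x)\sim\frac{\cV}{k!}\Big(\frac{\lambda_l}{vx}\Big)^k,\qquad x\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

For Rayleigh fading, $k=\lceil\ln(\mu_0/\lambda)/\chi\rceil$. Neither $k$ nor $\cV$ depends on $v$, $\sigma$ or the law of $V$. Faster mixing of the traffic therefore cannot change the exponent.

\subsection{Average Age of Information}

Let $\Delta^\circ$ be the age of the M/M/1 tandem with service rates $\mu_0$ and $\mu_c$, whose mean is approximated in \cite{jiang}.

\begin{theorem}\label{th:mean}
Suppose that $\lambda<\min(\mu_0,\mu_c)$. Then $\Delta$ is almost surely finite, and it converges in distribution to $\Delta^\circ$ as $v\to\infty$. Moreover:
\begin{itemize}
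\item If $\lambda\le\mu_1$, then $\E\Delta<\infty$ for every $v>0$, and $\E\Delta\to\E\Delta^\circ$ as $v\to\infty$.
\item If $\lambda>\mu_1$, then $\E\Delta=\infty$ for every $v>0$, and $\E\min(\Delta,x)\sim(\cV\lambda_l/v)\ln x$ as $x\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For Rayleigh fading, the transmission load $\lambda/\mu_0$ must therefore be at most $e^{-\chi}$ for the average to be finite. This bound does not depend on the road intensity $\lambda_l>0$.

\subsection{Communication and Computation Tradeoff}

Let $q_\infty$ be defined by \eqref{eq:q} with $t$ fixed at $0$, which corresponds to instantaneous computation. Define the matching rate
\begin{equation}
\mu^*=\sup\{\mu(a):\ a,b\in\R^k,\ b\ne0,\ q_\infty(a,b)>0\}.
\end{equation}

\begin{theorem}\label{th:match}
Suppose that $\mu_k<\lambda<\mu_{k-1}$. Then $\lambda<\mu^*<\mu_0$. As a function of $\mu_c>\lambda$, the constant $\cV$ is nonincreasing, and it attains its minimum if and only if $\mu_c\ge\mu^*$.

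For $k=1$, define $0<y_0<y_1$ by $\mu(y_0)=\lambda$ and $\int_{-y_0}^{y_1}(\mu(y)-\lambda)\,dy=0$. Then $\mu^*=\mu(y_1)$ and
\begin{equation}
\min_{\mu_c}\cV=\frac2\lambda\int_{y_0}^{y_1}y\,(\mu(y)-\lambda)\,dy .\label{eq:k1}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

The average AoI formula in \cite{jiang} is symmetric in the two service rates. Theorems \ref{th:tail}--\ref{th:match} show that the two resources play different roles on Poisson roads. In particular, no computation rate can turn an infinite average AoI into a finite one when $\lambda>\mu_1$.

\subsection{Best Tail Over All Policies}

A policy may choose the sampling times, reorder or discard packets, and use any computation rate. The link is unchanged, so packets cross it only at the epochs of $N_s$. Put $\chi_K=(1+K)^{1/\alpha}\chi$.

\begin{theorem}\label{th:all}
For every $v>0$ and every policy,
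\begin{equation}
\liminf_{x\to\infty}\frac{\ln\Pp(\Delta>x)}{(\ln x)^2}\ge-\frac1{\chi_K}.
\end{equation}
For any $\lambda,\mu_c>0$, Poisson sampling with only the freshest packet kept at each stage attains this bound as a limit.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

Discarding stale packets thus makes all moments of the age finite, but it does not give an exponential tail. A stronger line-of-sight component increases $\chi_K$ and makes the best tail heavier.

\subsection{Interacting Queues}

Now let the vehicles have linear intensity $\lambda_v>0$. Each has its own infinite transmit queue, with arrival rate $\lambda$ and attempt rate $\nu$, and interferes exactly when this queue is nonempty. Consider any version of this network defined for all times, with the tagged age given by \eqref{eq:age}. Let $\mu_j^+$ and $\mu_j^-$ be the rates $\mu_j$ for $\lambda_{pv}=\lambda_v\lambda/\nu$ and $\lambda_{pv}=\lambda_v$, respectively. Let $k^\pm=\min\{j:\mu_j^\pm<\lambda\}$.

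\begin{corollary}
Suppose that $\lambda<\min(\mu_0^-,\mu_c)$. The average AoI is infinite if $\lambda>\mu_1^+$ and finite if $\lambda\le\mu_1^-$. If $\lambda$ differs from all $\mu_j^\pm$, then for large $x$,
\begin{equation}
c\,x^{-k^+}\le\Pp(\Delta>x)\le C\,x^{-k^-}.
\end{equation}
\end{corollary}
\begin{proof}
A queue loses at most one packet per attempt. It therefore dominates the stationary M/M/1 queue with rates $\lambda$ and $\nu$ built on its own clocks. The busy indicators of these M/M/1 queues are independent and stationary, with mean $\lambda/\nu$. Hence the set of active vehicles lies between those of two networks of Section II, the larger being always on. With common fading, the sets of successful attempts are nested, and by \eqref{eq:age} the ages are ordered. Apply Theorems \ref{th:tail} and \ref{th:mean}.
\end{proof}

\section{NUMERICAL RESULTS}

We evaluate the closed forms for $K=0$ and independent activity. No simulation is involved. The other parameters are those of \cite{jiang}: $\alpha=3$, $r=20$~m, $T=-10$~dB, $P_r=33$~dBm, $b_w=2$~MHz, $L=10^3$~bits and $\lambda=100$/s. The intensities per metre are $\lambda_l=5\times10^{-3}/\pi$, $\lambda_{pv}=10^{-2}$ and $\lambda_{pr}=3\times10^{-3}$. Thus $\nu\approx275$/s.

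Since $0\le\varphi_1\le\chi$, the integral term in \eqref{eq:mu0} lies between $\chi'(1-e^{-\chi})/\chi$ and $\chi'$, where
\begin{equation}
\chi'=\frac{2\pi^3\lambda_lT^{2/\alpha}r^2}{\alpha\sin(2\pi/\alpha)}\Big(\lambda_{pr}\Big(\frac{P_r}{P_v}\Big)^{2/\alpha}+\lambda_{pv}\Big).
\end{equation}
Table~\ref{tab} lists the resulting intervals, rounded outwards.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{TRANSMISSION RATES (1/S) AND TAIL EXPONENT}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$P_v$ (dBm)&$\chi$&$\mu_0$&$\mu_1$&$\mu_2$&$k$\\ \hline
15&0.493&139--145&85--89&51--55&1\\ \hline
20&0.407&164--168&109--112&72--75&2\\ \hline
25&0.349&181--184&128--130&90--92&2\\ \hline
30&0.309&192--194&141--143&103--105&3\\ \hline
\end{tabular}
\end{table}

At 15~dBm the transmission load is about $0.7$, yet the average AoI is infinite. The CPU range in \cite{jiang} corresponds to $150\le\mu_c\le450$, all of which exceeds $\mu^*$ at this power. At 20 and 25~dBm the average is finite but the variance is infinite. At 30~dBm the variance is finite as well.

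\section{CONCLUSION}

This paper analyzed a transmission-computation tandem moving through a Poisson line Cox network. Nearly parallel roads give the FCFS age a power-law tail, impose the load limit $\lambda\le\mu_1$ for a finite average, and restrict every policy to a tail of log-normal type at best. The results concern infinite straight roads and a fixed link length. The exact tail at the critical loads $\lambda=\mu_j$ remains open, as does the exponent for interacting queues when $k^-<k^+$.

\section*{Appendix}

By a choice of the time unit, we assume $v\ge1$. The constants in Appendices A and B are uniform in $v\ge1$.

\subsection{Averaging Along the Trajectory}

The first lemma is a standard bound \cite{hp}. We include its short proof.

\begin{lemma}\label{l:conc}
Let $F$ be a bounded function of a Poisson process with $\sigma$-finite intensity $m$. Suppose that adding a point $X$ changes $F$ by at most $h(X)$, where $h$ is bounded and in $L^2(m)$. Then for $\beta\ge0$,
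\begin{equation}
\ln\E e^{\pm\beta(F-\E F)}\le\int(e^{\beta h}-1-\beta h)\,dm .
\end{equation}
\end{lemma}
\begin{proof}
Let $\nabla_X$ be the change caused by adding $X$. For square-integrable $F,G$ with square-integrable differences, the covariance identity \cite[Thm.~20.2]{lp} states that
\[
\mathrm{Cov}(G,F)=\E\int\!\!\int_0^1\nabla_XG\cdot P_t\nabla_XF\,dt\,m(dX).
\]
Here $P_t$ averages over thinning the process and adding independent Poisson points, so $|P_t\nabla_XF|\le h(X)$. For $G=e^{\beta F}$ we have $|\nabla_XG|\le G(e^{\beta h(X)}-1)$. Thus the derivative of $\ln\E e^{\beta(F-\E F)}$ is at most $\int h(e^{\beta h}-1)\,dm$. Integrate in $\beta$, and repeat for $-F$.
\end{proof}

Let $\cB(D,M)$ be the set of lines $x_2=a+bx_1/D$ with $|a|,|b|\le M$. In these coordinates,
\begin{equation}
\Lambda=\frac{\lambda_l}{D}\Big(1+\frac{b^2}{D^2}\Big)^{-3/2}da\,db,\label{eq:coord}
\end{equation}
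so $\Lambda(\cB(D,M))\le4\lambda_lM^2/D$. The distance from the line to $(yD,0)$ is $|a+by|(1+b^2/D^2)^{-1/2}$. We will use
\begin{equation}
\int_0^1\psi(a+by)\,dy\le\frac{C}{\max(|a|,|b|)}.\label{eq:psi}
\end{equation}
Indeed, the integral is at most $\|\psi\|_1/|b|$ if $|b|\ge|a|/2$, and at most $\psi(a/2)$ otherwise. For a finite set $\cL$ of lines, let $d_\cL(s)$ be the vector of their distances to $(s,0)$.

\begin{lemma}\label{l:avg}
For each $n$ there are $M_0,C$ with the following property. Let $D\ge1$, $D^{-1/10}\le\delta\le1$ and $M_0/\delta\le M\le D^{1/5}$, and put $\cL=\Psi\cap\cB(D,M)$. With probability at least $1-CD^{-n}$,
\begin{equation}
\sup_{s\le D}\Big|\int_0^s\big(\nu p(y)-\mu(d_\cL(y))\big)\,dy\Big|\le\delta D .
\end{equation}
\end{lemma}
\begin{proof}
We may take $D$ large. The integrand is bounded by $\nu$, so it suffices to obtain the tolerance $\delta D/2$ on a grid of $O(D^{1/10})$ points. As $n$ is arbitrary, it suffices to treat one $s\le D$.

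Put $\bar\psi(\ell)=D^{-1}\int_0^D\psi(\rho-y\cos\theta)\,dy$ for the line $\ell=(\rho,\theta)$. Then $\int\bar\psi\,d\rho=\|\psi\|_1$ and $\bar\psi\le\min(1,C/(D|\cos\theta|))$. Hence
\begin{equation}
\int\bar\psi\,d\Lambda\le C,\qquad\int\bar\psi^2\,d\Lambda\le\frac{C\ln D}{D}.\label{eq:l2}
\end{equation}
By Campbell's formula, $\Xi=1+\sum_{\ell\in\Psi}\bar\psi(\ell)$ satisfies $\E e^\Xi\le C$.

\emph{Step 1: averaging over the nodes.} Given $\Psi$, the nodes with their trajectories and activities form a Poisson process, with intensity $m$, say. Since $\bar F$ is bounded and Lipschitz, adding a node changes $F=\int_0^s\nu p$ by at most
\[
h(X)=C\int_0^D(1+d_X(y))^{-\alpha}\,dy .
\]
At each instant the nodes of a road are homogeneous, so $\int h\,dm\le CD\Xi$.

For an RSU, $h\le C$. For a vehicle, condition on its drift and its path up to $y_1$. Its position at $y_2>y_1$ then has density at most $C(y_2-y_1)^{-1/2}$. The integral of $(1+d)^{-\alpha}$ along any line is bounded. Writing $h^j$ as $j!$ times an integral over ordered times, and conditioning successively, gives
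\[
\int h^j\,dm\le j!\,(C\sqrt D)^{j-1}\int h\,dm .
\]
For $\beta\le c/\sqrt D$, the bound in Lemma \ref{l:conc} is therefore at most $C\beta^2D^{3/2}\Xi$. Outside an event of probability $Ce^{-D^{1/4}}$ we have $\Xi\le D^{1/4}$. There, the choice $\beta=c\delta D^{-3/4}$ with small $c$ yields
\[
\Pp\big(|F-\E[F|\Psi]|>\delta D/6\,\big|\,\Psi\big)\le2e^{-c\delta^2D^{1/4}}\le2e^{-cD^{1/20}}.
\]

\emph{Step 2: averaging over the other roads.} Given $\cL$, the variable $F'=\E[F|\Psi]/D$ is a function of the Poisson lines outside $\cB(D,M)$. As in \eqref{eq:add}, adding a line changes it by at most $h=C\bar\psi$.

For a line outside the box, the distance to $(yD,0)$ is $|a'+b'y|$ with $\max(|a'|,|b'|)\ge M/\sqrt2$, because $M\le D$. By \eqref{eq:psi}, $h\le\epsilon:=C/M$. Use $e^{\beta h}-1-\beta h\le(h/\epsilon)^2e^{\beta\epsilon}$ with $\beta=\ln D/(2\epsilon)$. By \eqref{eq:l2}, the bound in Lemma \ref{l:conc} is at most $CM^2D^{-1/2}\ln D\le C$. Thus
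\[
\Pp\big(|F'-\E[F'|\cL]|>\delta/6\big)\le CD^{-c\delta M}\le CD^{-cM_0}.
\]
This is at most $CD^{-n}$ when $M_0$ is large.

\emph{Step 3: the mean.} Refill the box with independent Poisson lines, while keeping $\cL$. By translation invariance, the conditional mean of $\nu p(y)$ given $\cL$ becomes exactly $\mu(d_\cL(y))$. The refill is nonempty with probability at most $CD^{-3/5}$. Hence $\E[F'|\cL]$ differs from $D^{-1}\int_0^s\mu(d_\cL)$ by at most $CD^{-3/5}\le\delta/6$. Adding the three errors completes the proof.
\end{proof}

Write $N_s(t)=\Pi(\int_0^t\nu p(vy)\,dy)$, where $\Pi$ is an independent unit Poisson process. Take $\tau\ge1$, $D=v\tau$, $\tau^{-1/10}\le\delta\le1$ and $M_0/\delta\le M\le\tau^{1/5}$. Define
\begin{equation}
\bar\Gamma(t,w)=\mu_ct+\int_t^w\mu(d_\cL(vy))\,dy-\lambda w .
\end{equation}
By the exponential maximal inequality, each of the three Poisson processes stays within $\delta\tau$ of its mean on the relevant interval, except with probability $2e^{-c\delta^2\tau}$. With Lemma \ref{l:avg}, we obtain with probability at least $1-C\tau^{-n}$ that for all $t\le w\le\tau$,
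\begin{equation}
|\Gamma(t,w)-\bar\Gamma(t,w)|\le6\delta\tau,\quad|N_a(t)-\lambda t|\le\delta\tau .\label{eq:good}
\end{equation}

\subsection{Bound on Long Busy Periods}

Let $\mathcal E(y)$ be the event that $\Gamma(t,w)\le0$ for some $w\ge y$ and $t\le w$.

\begin{lemma}\label{l:busy}
Let $\lambda<\mu_c$ and $y\ge1$. If $\lambda<\mu_{k-1}$, then $\Pp(\mathcal E(y))\le Cy^{-k}$. If $\lambda=\mu_1$, then $\Pp(\mathcal E(y))\le Cy^{-16/15}$.
\end{lemma}
\begin{proof}
By summing over $\tau=2y,4y,\dots$, it suffices to prove the bounds, with $\tau$ in place of $y$, for $w\in[\tau/2,\tau]$ and large $\tau$.

Suppose that $\lambda<\mu_{k-1}$, and put $\gamma=\min(\mu_c,\mu_{k-1})-\lambda$. Use \eqref{eq:good} with $n=k$, $\delta=\min(1,\gamma/13)$ and $M=M_0/\delta$. If $|\cL|\le k-1$, then $\mu(d_\cL)\ge\mu_{k-1}$. Hence $\bar\Gamma\ge\gamma\tau/2>6\delta\tau$, and so $\Gamma>0$. By \eqref{eq:coord}, $\Pp(|\cL|\ge k)\le C\tau^{-k}$.

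For $\lambda=\mu_1$, we first show that for $z\in\R$,
\begin{equation}
\mu(z)-\mu_1\ge c\min(z^2,1).\label{eq:gap}
\end{equation}
By monotonicity, we may take $|z|\le1$. Build $Y_z$ and $Y_0$ from the same nodes. With positive probability, $Y(0)+Y_0\le C$ and the extra road has an active node with coordinate in $[1,2]$ and gain at least $1$. On this event $Y_0-Y_z\ge cz^2$. The Rician density is bounded below on $[0,C]$, which gives \eqref{eq:gap}.

Now use \eqref{eq:good} with $n=2$, $\delta=\tau^{-1/10}$ and $M=M_0/\delta$. Then $\Pp(|\cL|\ge2)\le C\tau^{-8/5}$. The probability that $\Psi$ meets $\cB(D,\tau^{-1/30})$ is at most $C\tau^{-16/15}$. Exclude both events. Then $\mu(d_\cL)\ge\lambda$, and
\[
\bar\Gamma(t,w)=(\mu_c-\lambda)t+\int_t^w\big(\mu(d_\cL(vy))-\lambda\big)\,dy .
\]
This is at least $c\tau$ if $t\ge\tau/4$ or if $\cL$ is empty.

Otherwise $\cL$ is one line with $\max(|a|,|b|)>\tau^{-1/30}$. Its signed distance is affine in time. It therefore has modulus at least $c\tau^{-1/30}$ on a subinterval of $[\tau/4,\tau/2]$ of length $\tau/16$. By \eqref{eq:gap}, $\bar\Gamma\ge c\tau^{14/15}>6\tau^{9/10}=6\delta\tau$. So $\Gamma>0$ in every case.
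\end{proof}

If \eqref{eq:age} holds with $w<x/2$, then no packet was generated in $(x/2,x]$. Therefore
\begin{equation}
\Pp(\Delta>x)\le\Pp(\mathcal E(x/2))+e^{-\lambda x/2}.\label{eq:up}
\end{equation}

\subsection{Proof of Theorem \ref{th:tail}}

Fix $H\ge1$. Let $\mathcal D_H$ be the event \eqref{eq:age} with the restriction $w\le Hx$. By Lemma \ref{l:busy},
\begin{equation}
0\le\Pp(\Delta>x)-\Pp(\mathcal D_H)\le C(Hx)^{-k}.\label{eq:trunc}
\end{equation}
Let $q_H$ be \eqref{eq:q} with the restriction $w\le H$. It is continuous and increases to $q$ as $H\to\infty$. For fewer than $k$ roads it is zero. Dropping road $i$ and using \eqref{eq:add} gives
\[
q_H(a,b)\le C\int_0^H\psi(a_i+b_iy)\,dy
\]
for each $i$. By \eqref{eq:psi}, the set $\{q_H\ge\lambda/2\}\subset\R^{2k}$ is bounded.

Fix $0<\eta<\min(1,\lambda/2)$. Use \eqref{eq:good} with $\tau=Hx$, $n=k+1$, $\delta=\eta/(8H)$ and any fixed $M\ge M_0/\delta$. Write the lines of $\cL$ as $x_2=a_i+b_ix_1/(vx)$. They lie in the fixed rectangle $|a_i|\le M$, $|b_i|\le M/H$. By \eqref{eq:coord}, their intensity there is $(1+o(1))\lambda_l/(vx)$ uniformly. At time $xy$ their distances are $(1+o(1))|a_i+b_iy|$.

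When $|\cL|\le k$ and \eqref{eq:good} holds, it follows that
\[
\Big|\min_{t\le w\le Hx}\frac{\Gamma(t,w)+N_a(x)}{x}-(\lambda-q_H)\Big|\le\frac{7\eta}8+o(1).
\]
For large $x$, the event $\mathcal D_H$ thus occurs if $q_H>\lambda+\eta$ and fails if $q_H<\lambda-\eta$. In particular, it fails if $|\cL|<k$. The event $|\cL|>k$ and the failure of \eqref{eq:good} have probability $O(x^{-k-1})$.

Apply the Poisson formula for exactly $k$ lines, and then let $M\to\infty$. Every limit point of $k!(vx/\lambda_l)^k\Pp(\mathcal D_H)$ lies between the volumes of $\{q_H>\lambda+\eta\}$ and $\{q_H\ge\lambda-\eta\}$. Let $\eta\downarrow0$, using the boundedness shown above. Then let $H\to\infty$, using \eqref{eq:trunc}. Every limit point of $k!(vx/\lambda_l)^k\Pp(\Delta>x)$ lies between the volumes of $\{q>\lambda\}$ and $\{q\ge\lambda\}$.

A change of variables in \eqref{eq:q} gives $q(a,\xi b)=q(a,b)/\xi$ for $\xi>0$. For fixed $a$, each ray in $b$ therefore meets $\{q=\lambda\}$ at most once, and this set is null. In polar coordinates,
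\begin{equation}
\cV=\frac1{k\lambda^k}\int_{\R^k}\int_{|\omega|=1}q(a,\omega)^k\,d\omega\,da .\label{eq:polar}
\end{equation}
Finally, $\cV<\infty$ by \eqref{eq:up} and Lemma \ref{l:busy}. Since $q_H(0,0)\ge(\lambda-\mu_k)H>\lambda$ for large $H$, continuity gives $\cV>0$.

\subsection{Proof of Theorem \ref{th:mean}}

Lemma \ref{l:busy} with $k=1$ and \eqref{eq:up} show that $\Delta$ is finite.

Fix $\tau>x$. Apply Lemma \ref{l:avg} with $D=v(\tau+1)\to\infty$, fixed $\delta$ and $M=M_0/\delta$. The set $\cL$ is empty with probability tending to one. As $\delta$ is arbitrary, $\int_0^t\nu p(vy)\,dy\to\mu_0t$ in probability, uniformly on $[0,\tau+1]$. The success epochs in $[0,\tau]$ thus converge in probability to those of $\Pi(\mu_0t)$.

The event \eqref{eq:age} restricted to $w\le\tau$ depends only on the order of the epochs of the three processes and of the points $x$ and $\tau$. In the limit there are almost surely no ties, so its probability converges. The contribution of $w>\tau$ is at most $C/\tau$ uniformly in $v$. It also vanishes as $\tau\to\infty$ in the stable M/M/1 tandem. Hence $\Pp(\Delta>x)\to\Pp(\Delta^\circ>x)$.

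If $\lambda\le\mu_1$, then Lemma \ref{l:busy} and \eqref{eq:up} give $\Pp(\Delta>x)\le Cx^{-16/15}$ uniformly in $v\ge1$. So the mean is finite, and it converges by dominated convergence. If $\lambda>\mu_1$, integrate Theorem \ref{th:tail} with $k=1$.

\subsection{Proof of Theorem \ref{th:match}}

The function $q_\infty$ is lower semicontinuous, being a supremum of continuous functions. Let $\mathbf 1=(1,\dots,1)$, and choose $z>0$ with $\mu(z\mathbf 1)=\lambda$. Then $q_\infty(z\mathbf 1,-\mathbf 1)>0$. This remains true for slightly larger $z$, so $\mu^*>\lambda$.

By \eqref{eq:add} and \eqref{eq:psi}, for each $i$ and $w>0$,
\[
\frac1w\int_0^w(\lambda-\mu(a+by))\,dy\le\lambda-\mu_{k-1}+\frac C{|a_i|}.
\]
Thus $q_\infty(a,b)>0$ confines $a$ to a compact set. On that set $\mu$ is continuous and below $\mu_0$, so $\mu^*<\mu_0$.

Fix $a$ and $b\ne0$, and put $G(w)=\int_0^w(\lambda-\mu(a+by))\,dy$. At least one road recedes to infinity, so $G(w)\to-\infty$. The function
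\[
f(t)=q_\infty(a+bt,b)=\max_{w\ge t}G(w)-G(t)
\]
is Lipschitz. Its derivative is $\mu(a+bt)-\lambda$ where $f>0$, and is zero almost everywhere else. Moreover,
\[
q(a,b)=\sup_{t\ge0}\{f(t)-(\mu_c-\lambda)t\},
\]
which is nonincreasing in $\mu_c$.

If $\mu_c\ge\mu^*$, then $f'\le\mu_c-\lambda$ almost everywhere, so $q=f(0)=q_\infty$. If $\mu_c<\mu^*$, the set $\{b\ne0,\ q_\infty>0,\ \mu(a)>\mu_c\}$ is open, nonempty and invariant under positive scaling of $b$. On it $f'(0)>\mu_c-\lambda$, so $q>q_\infty$. By \eqref{eq:polar}, $\cV$ is then strictly above its minimum.

For $k=1$, we have $q_\infty(a,1)=\int_a^{y_0}(\lambda-\mu)$ on $(-y_1,y_0)$ and $q_\infty(a,1)=0$ elsewhere. Also $q_\infty(a,-1)=q_\infty(-a,1)$. Hence $\mu^*=\mu(y_1)$, and \eqref{eq:polar} gives
\[
\min\cV=\frac2\lambda\int_{-y_1}^{y_0}(y+y_1)(\lambda-\mu(y))\,dy .
\]
Since $\mu$ is even and $\int_{-y_1}^{y_0}(\lambda-\mu)=0$, this equals \eqref{eq:k1}.

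\subsection{Proof of Theorem \ref{th:all}}

Under any policy, $N_s(x)=0$ implies that no packet generated in the last $x$ time units has been delivered. Conversely, suppose that the freshest packet is kept at each stage. A generation epoch in $(2x/3,x]$, a success in $(x/3,2x/3]$ and a computation epoch in $[0,x/3]$ then imply $\Delta\le x$. By stationarity,
\[
\Pp(\Delta>x)\le e^{-\lambda x/3}+e^{-\mu_cx/3}+\Pp(N_s(x/3)=0).
\]
It thus suffices to prove that $\ln\Pp(N_s(x)=0)\sim-\ln^2x/\chi_K$. Put $D=vx$ and fix $0<\epsilon<1/4$.

\emph{Lower bound.} Choose $u<1+K$ and $\eta>0$ such that $\varphi_u(2\eta)\ge(1-\epsilon)\chi_K$. Let $j=\lceil\ln x/((1-\epsilon)\chi_K)\rceil$. Since $\Lambda(\cB(D,\eta))$ is of order $1/x$, this box contains exactly $j$ lines with probability $\exp(-(1+o(1))j\ln x)$.

These lines stay within $2\eta$ of the receiver for $0\le s\le D$. By \eqref{eq:fade},
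\[
\E[p(s)|\Psi]\le C_ue^{-j\varphi_u(2\eta)}\le C_u/x .
\]
On this event, Jensen's inequality gives $\Pp(N_s(x)=0\,|\,\Psi)\ge e^{-\nu C_u}$. Letting $\epsilon\downarrow0$ proves the lower bound.

\emph{Upper bound.} Let $n=\lfloor D^{1-\epsilon}\rfloor$, $\zeta=D/n\ge D^\epsilon$ and $s_i=i\zeta$. Write $\int_0^Dp=\int_0^\zeta\sum_{i=0}^{n-1}p(y+i\zeta)\,dy$. Jensen's inequality in $y$ and stationarity give
\begin{equation}
\Pp(N_s(x)=0)\le\E\exp\Big(-\frac{\nu\zeta}v\sum_{i=1}^np(s_i)\Big).\label{eq:grid}
\end{equation}
Set $u=1+K$. Let $\pi_{X,i}=u\kappa_X/(u\kappa_X+d_X(s_i)^\alpha)$ if $X$ is active at $s_i$, and $\pi_{X,i}=0$ otherwise. By \eqref{eq:fade},
\[
p(s_i)\ge e^{-K}\prod_X(1-\pi_{X,i}).
\]
Put $\Phi_i=\E[\sum_X\pi_{X,i}|\Psi]$ and $\bar\Phi=n^{-1}\sum_i\Phi_i$.

We first control the roads. We have $\bar\Phi=\chi_K+\sum_{\ell\in\Psi}\bar\varphi(\ell)$, where $\bar\varphi=n^{-1}\sum_i\varphi_u(\rho-s_i\cos\theta)$. Here $\bar\varphi\le\chi_K$ and $\int\bar\varphi\,d\rho\le C$. Comparing the sum with an integral gives $\bar\varphi\le C/n+C/(D|\cos\theta|)$. Hence $\int\bar\varphi^2\,d\Lambda\le C/n$. For $\beta=\ln n/\chi_K$, Campbell's formula yields
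\[
\ln\E e^{\beta\bar\Phi}\le C\beta+\chi_K^{-2}e^{\beta\chi_K}\int\bar\varphi^2\,d\Lambda=O(\ln D).
\]
Therefore
\begin{multline}
\ln\Pp\big(\bar\Phi>(1-4\epsilon)\ln D\big)\\
\le-\frac{(1-4\epsilon)(1-\epsilon)}{\chi_K}\ln^2D+O(\ln D).\label{eq:roads}
\end{multline}

From now on, condition on a $\Psi$ with $\bar\Phi\le(1-4\epsilon)\ln D$. We use the following fact. Suppose that the points of a Poisson process carry weights $\pi_X\in[0,\eta]$, with $\eta\le\epsilon/2$ and $\E\sum\pi_X=\Phi$. Then, with probability at least $1-e^{-\epsilon/\eta}$,
\begin{equation}
\prod_X(1-\pi_X)\ge e^{-2}e^{-(1+\epsilon)^2\Phi}.\label{eq:prod}
\end{equation}
Indeed, the Chernoff bound with parameter $\epsilon/\eta$ gives $\sum\pi_X\le(1+\epsilon)\Phi+1$ with that probability, and $1-\pi_X\ge e^{-(1+\epsilon)\pi_X}$.

Call an RSU $i$-near if it is at distance less than $\zeta/2$ from $(s_i,0)$, and $i$-far otherwise. The near regions are disjoint. Split $\Phi_i=\Phi_i^{\rm veh}+\Phi_i^{\rm near}+\Phi_i^{\rm far}$ into the contributions of the vehicles and of these two groups. Let $\cF_i$ be generated by the drifts, the complete activity processes and the paths on $[0,s_i]$ of all vehicles, together with the $j$-near RSUs and their activities for $1\le j\le i$. Define
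\[
U_i=e^{-(1+\epsilon)^2\Phi_i^{\rm far}}\prod_{X\text{ vehicle or }i\text{-near}}(1-\pi_{X,i}).
\]
Then $U_i\in[0,1]$ is $\cF_i$-measurable. By independence of the motions and of the near regions,
\[
\E[U_i|\cF_{i-1}]=e^{-(1+\epsilon)^2\Phi_i^{\rm far}-\Phi_i^{\rm near}}\!\!\prod_{X\text{ vehicle}}\!\!(1-\hat\pi_{X,i}).
\]
Here $\hat\pi_{X,i}$ is the conditional mean of $\pi_{X,i}$ given the information in $\cF_{i-1}$ about vehicle $X$.

The Brownian density bound gives $\hat\pi_{X,i}\le C\zeta^{-1/2}$, and the sum of these weights has mean $\Phi_i^{\rm veh}$. For $i$-far RSUs, $\pi_{X,i}\le C\zeta^{-\alpha}\le C\zeta^{-1/2}$. Apply \eqref{eq:prod} to both families. Outside an event of probability $2ne^{-c\sqrt\zeta}$, for all $i$,
\[
p(s_i)\ge e^{-K-2}U_i,\qquad\E[U_i|\cF_{i-1}]\ge e^{-2-(1+\epsilon)^2\Phi_i}.
\]
Since $(1+\epsilon)^2(1-4\epsilon)\le1-2\epsilon$, convexity then gives
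\[
\sum_i\E[U_i|\cF_{i-1}]\ge e^{-2}nD^{-1+2\epsilon}\ge cD^\epsilon .
\]
The inequality $e^{-y}\le1-y/2$ on $[0,1]$ and successive conditioning give
\[
\E\exp\Big(-\sum_iU_i+\frac12\sum_i\E[U_i|\cF_{i-1}]\Big)\le1 .
\]
For large $D$ we have $\nu\zeta e^{-K-2}/v\ge1$. Hence, given such a $\Psi$, the expectation in \eqref{eq:grid} is at most $e^{-cD^\epsilon}+2ne^{-cD^{\epsilon/2}}$. This is negligible compared with the bound in \eqref{eq:roads}. Letting $\epsilon\downarrow0$ completes the proof.

\end{document}
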